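\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Chernoff and Bernstein inequalities from a single one-sided mixing coefficient below 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Consider a sequence $(X_i)$, not necessarily stationary, such that $\P(B\cap B')\le\Psi\,\P(B)\P(B')$ whenever $B$ is determined up to some time and $B'$ after it. We prove that $\Psi<2$ implies $\E\prod_iF_i(X_i)\le\prod_i\|F_i(X_i)\|_K$ for all nonnegative $F_i$. The exponent $K$ depends only on $\Psi$ and tends to $1$ with it. Hence every Chernoff bound for independent summands survives, with its exponent divided by $K$. No mixing rate is assumed, and the value $2$ is sharp. Any finite $\Psi$ is allowed if the maximal correlation between past and future is below $1$, and $K$ then depends on both numbers. For stationary indicators that satisfy the hypothesis at some gap, we deduce a Bernstein inequality whose variance term is given by the mean cluster size. For rare events with short clusters we obtain the exact compound Poisson exponent, provided that the coefficient tends to $1$ and the moment generating function of the cluster converges.
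\end{abstract}

\section{Introduction}

For the number $N_n$ of successes in $n$ independent trials of probability $p$, the inequality of Bernstein \cite{bernstein} states that
\[
\P(N_n\ge(p+\epsilon)n)\le\exp\Big(-\frac{n\epsilon^2}{2[p(1-p)+\epsilon/3]}\Big).
\]
The tail is Gaussian, with the true variance, for $\epsilon\ll p(1-p)$, and exponential beyond. Independence enters the proof once, to factorize the expectation of a product. The weaker property
\begin{equation}\label{holder}
\E\prod_iF_i\le\prod_i\|F_i\|_K ,
\end{equation}
with $K$ independent of the number of factors, would give the same bound with $n/K$ in place of $n$.

Inequalities of this type hold under finite-range dependence \cite{finner,janson}, and (\ref{holder}) is one of the hypermixing assumptions of Chiyonobu and Kusuoka \cite{ck}. The usual Bernstein inequalities for dependent sequences require a quantitative decay of the dependence. Examples are a spectral gap \cite{lezaud,paulin}, summability of $\sqrt{\phi(n)}$ \cite{samson}, and geometric strong mixing, where logarithmic factors appear \cite{mpr}. Without a rate, one has exponential convergence under $\phi$-mixing \cite{schonmann} and a large deviation principle under $\psi$-mixing \cite{bryc}. These two results do not say how the exponent depends on $\epsilon$ and $p$.

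Abadi \cite{abadi} proposed to dispense with decay altogether. He considers events that occur in clusters, assumes only that one coefficient $\Psi$ of upper $\psi$-mixing type is finite, and looks for both regimes of Bernstein's inequality. His recursion bounds the growth rate of $\E e^{\lambda N_n}$ by $\Psi p(e^\lambda-1)M(\lambda)$, where $M$ is the moment generating function of the residual cluster. The slope of this function at the origin is $\Psi p$. The argument therefore reaches only $\epsilon>(\Psi-1)p$. (The corresponding linear term is missing from the exponent stated in \cite{abadi}.) It remains to decide whether a single coefficient can force Bernstein concentration around the true mean.

We answer this question for the classical upper $\psi$-mixing coefficient. That coefficient conditions on the whole past, whereas the variant in \cite{abadi} conditions on the first cluster. Theorem \ref{teoH} shows that $\Psi<2$ implies (\ref{holder}) for arbitrary sequences, with $K$ depending on $\Psi$ alone, and that $\Psi=2$ does not. Theorem \ref{teoB} applies this to stationary clustered events. The coefficient then reduces the effective sample size and no longer inflates the mean. Theorem \ref{teoP} shows that the resulting exponent is exact in a rare-event limit in which $\Psi\to1$.

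For a fixed stationary process that is mixing in the ergodic sense, Bradley \cite{bradley83} proved that the coefficient tends to $1$ with the gap as soon as it is finite at one gap. The convergence can be arbitrarily slow, so it does not supply the rates needed above. The difficulty is already visible in the variance. Doubling a sample may multiply $\Var(N_n)/n$ by $\Psi$, and there are $\log_2n$ doublings. The classical remedy is to assume that correlations are summable over dyadic scales \cite{ibragimov}. We prove that a form of this summability is automatic (Proposition \ref{scales}).

The proof has four ingredients.
(1) In each window we cut the observed word where its two halves attract each other most. This defines an overlap that decreases with the window and stays above $1/\Psi$.
(2) The dependence at a given scale is bounded \emph{linearly} by the decrements of the overlap, which are summable.
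(3) Each large factor in the variance uses up a fixed part of this sum.
(4) A first passage argument and a Cauchy estimate turn the variance bound into (\ref{holder}).
Bradley's theorem rests on the idea that nearly extremal events separate the past from the future, and steps (1) and (2) can be seen as a quantitative form of that idea. Step (3) is in the spirit of the extrapolation of Carleson measures \cite{lm}.

Section 2 fixes the notation. Section 3 states the theorems and gives examples. The proofs occupy Section 4, and Section 5 gathers some standard tools.

\section{Definitions}

\subsection{Framework}

Let $(X_i)$ be random variables indexed by an interval of $\mathbb Z$, with values in arbitrary measurable spaces. Put $\F_J=\sigma(X_i:i\in J)$, and write $f\in\F_J$ when $f$ is $\F_J$-measurable. For $q\ge1$ let
\[
\Psi(q)=\sup\frac{\P(B\cap B')}{\P(B)\P(B')},\qquad \rho(q)=\sup|\mathrm{Corr}(f,h)| .
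\]
The suprema run over all times $t$, over events $B\in\F_{(-\infty,t]}$ and $B'\in\F_{[t+q,\infty)}$ of positive probability, and over square integrable $f\in\F_{(-\infty,t]}$ and $h\in\F_{[t+q,\infty)}$. The first coefficient is called $\psi^*(q)$ in \cite{bradley}.

We call $(X_i)$ a \emph{$(\Psi,\rho)$-process with gap $q$} if
\[
\Psi(q)\le\Psi<\infty\qquad\text{and}\qquad\rho(q)\le\rho<1 .
\]
One always has $\rho(q)\le\Psi(q)-1$ (Lemma \ref{cov}). Thus, when $\Psi<2$, the second condition follows from the first with $\rho=\Psi-1$.

\subsection{The problem}

Let $(I_j)$ be a stationary sequence of indicators with $p=\P(I_0=1)>0$. Typically $I_j$ records the occurrence of an event $A$ at time $j$. Put $N_m^{m'}=\sum_{j=m}^{m'}I_j$ and $N_n=N_0^{n-1}$. Our hypotheses will concern $(I_j)$ only. If $A\in\F_{[0,k-1]}$ and $(X_i)$ is a $(\Psi,\rho)$-process with gap $q$, then $(I_j)$ is one with gap $q+k-1$.

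Fix an integer $\ell\ge0$. Given $I_0=1$, the \emph{residual cluster size} is $R=N_1^\ell$. Set
\[
\mu_1=\E(R\mid I_0=1),\quad M(\lambda)=\E(e^{\lambda R}\mid I_0=1),\quad G(\lambda)=(e^\lambda-1)M(\lambda).
\]
In \cite{abadi} a cluster is continued as long as successive occurrences are at distance at most $\ell$. That residual size is at least $R$, and replacing $R$ by it only increases $\mu_1$ and $G$. We want to bound both tails of $N_n-np$ in terms of $np$ and $G$.

\section{Main results}

\subsection{Theorems}

\begin{teo}\label{teoH}
For every $\Psi<\infty$ and $\rho<1$ there is $K=K(\Psi,\rho)\in[1,\infty)$ with the following property. Let $(X_i)$ be a $(\Psi,\rho)$-process with gap $q$. Let $J_1,\dots,J_n$ be intervals at mutual distance at least $q$, and let $F_i\in\F_{J_i}$ be nonnegative. Then
\[
\E\prod_{i=1}^nF_i\le\prod_{i=1}^n\|F_i\|_K .
\]
Under the sole assumption $\Psi(q)\le\Psi<2$ one can take
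\begin{equation}\label{K}
K=\exp\Big(C\,\frac{(\Psi-1)^{1/3}}{2-\Psi}\Big),
\end{equation}
where $C$ is an absolute constant. Any exponent valid for this whole class is at least $\Psi/(2-\Psi)$, and no finite exponent is valid for $\Psi=2$.
\end{teo}

\begin{cor}\label{chernoff}
For a $(\Psi,\rho)$-process with gap $q$, any real measurable $f_i$ and any $x$,
\[
\P\Big(\sum_{i=1}^nf_i(X_i)\ge x\Big)\le\Big[\inf_{\lambda\ge0}e^{-\lambda x}\prod_{i=1}^n\E e^{\lambda f_i(X_i)}\Big]^{1/(qK)} .
\]
In particular the inequalities of Bernstein, Bennett and Hoeffding hold with their exponents divided by $qK$.
\end{cor}

\begin{remark}
Take $q=1$. Let $\nu$ be another law for the sequence, and let $\nu_i,\P_i$ denote the laws of $X_i$. Apply Theorem \ref{teoH} to $F_i=(d\nu_i/d\P_i)^{1/K}$ and use the variational formula for the relative entropy $H$. This gives
\[
\sum_iH(\nu_i\,|\,\P_i)\le K\,H(\nu\,|\,\P).
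\]
See \cite{cc} for this duality.
\end{remark}

\begin{remark}
We do not compute $C$, and we do not claim that (\ref{K}) has the optimal order at either end of $[1,2)$.
\end{remark}

For clustered events the gap $q$ is usually large, since it is at least of the order of the duration of a cluster. The next result removes the factor $q$ from Corollary \ref{chernoff}.

\begin{teo}\label{teoB}
Let $(I_j)$ be a stationary $(\Psi,\rho)$-process with gap $q$. Put $\kappa=K(\ell+q)/(\ell+1)$, which is at most $2K$ when $\ell\ge q$. Then, for all $n$ and all real $\lambda$,
\begin{equation}\label{mgf}
\log\E e^{\lambda N_n}\le\frac{np}{\kappa}\,G(\kappa\lambda).
\end{equation}
Fix any $\lambda_0>0$, and let $v=1+2\mu_1$ and $\beta=2(G(\lambda_0)-\lambda_0)/(v\lambda_0^3)$. For every $\epsilon>0$,
\begin{align*}
\P(N_n\ge(p+\epsilon)n)&\le\exp\Big(-\frac{n\epsilon^2}{2\kappa(pv+\beta\epsilon)}\Big),\\
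\P(N_n\le(p-\epsilon)n)&\le\exp\Big(-\frac{n\epsilon^2}{2\kappa pv}\Big).
\end{align*}
\end{teo}

\begin{teo}\label{teoP}
Consider a sequence of stationary indicator processes, and of parameters $q,\ell,n$, along which
\[
\Psi(q)\to1,\qquad q/\ell\to0,\qquad \ell p\to0,\qquad np\to\infty .
\]
Suppose that $M(\lambda)\to M_\infty(\lambda)<\infty$ for all $\lambda<\lambda_*$, where $0<\lambda_*\le\infty$. Put $G_\infty(\lambda)=(e^\lambda-1)M_\infty(\lambda)$ and $G^*_\infty(x)=\sup_{\lambda<\lambda_*}[\lambda x-G_\infty(\lambda)]$. Then
\[
\frac1{np}\log\E e^{\lambda N_n}\to G_\infty(\lambda)\qquad(\lambda<\lambda_*),
\]
and
\begin{align*}
\frac1{np}\log\P(N_n\ge xnp)&\to-G^*_\infty(x)&&\text{for }1<x<G'_\infty(\lambda_*-),\\
\frac1{np}\log\P(N_n\le xnp)&\to-G^*_\infty(x)&&\text{for }0<x<1 .
\end{align*}
\end{teo}

\begin{remark}
If $(\pi_k)$ is the limit law of $R$, then
\[
G_\infty(\lambda)=\sum_{k\ge1}(\pi_{k-1}-\pi_k)(e^{\lambda k}-1).
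\]
The weights are nonnegative. Indeed, an occurrence with residual size $k\ge1$ is followed by one with residual size $k-1$ unless $N_{\ell+1}^{2\ell}>0$, and this has conditional probability at most $\Psi(q)\ell p$. So $G^*_\infty$ is a compound Poisson rate function. Compound Poisson limit laws for bounded $np$ are well known; see \cite{hv,ghv}. Theorem \ref{teoP} allows $np$ to grow at any speed.
\end{remark}

\subsection{Examples}

For centered, bounded, identically distributed $X_i$, taking $F_i=e^{\lambda X_i}$ in (\ref{holder}) and letting $\lambda\to0$ gives
\begin{equation}\label{nec}
\Var(X_1+\dots+X_n)\le Kn\Var X_1 .
\end{equation}

\begin{itemize}
\item[(a)] \emph{The threshold.} Let $1\le\Psi<2$. Consider the stationary chain on $\{-1,1\}$ that keeps its state with probability $\Psi/2$. It has $\Psi(1)=\Psi$ and $\E X_0X_j=(\Psi-1)^j$, so (\ref{nec}) forces $K\ge\Psi/(2-\Psi)$. All these chains satisfy $\Psi(1)\le2$. This proves the last sentence of Theorem \ref{teoH}.

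\item[(b)] \emph{Submultiplicative measures.} Let $\P$ be a stationary law on a countable alphabet with $\P(uv)\le D\,\P(u)\P(v)$ for all words $u,v$. If also $\P(uv)\ge D^{-1}\P(u)\P(v)$, the argument of Lemma \ref{cov} gives $\rho(1)\le1-1/D$. Theorem \ref{teoH} then holds with $q=1$ and $K$ depending on $D$ only. If instead $\P$ is only mixing, then $\Psi(q)\to1$ by \cite{bradley83}. So (\ref{holder}) holds for functions on sufficiently separated intervals, with an exponent that tends to $1$ as the separation grows. The same is true of every $\psi$-mixing sequence, however slowly it mixes.

\item[(c)] \emph{Markovian clusters.} As in \cite{abadi}, let $(I_j)$ be a Markov chain with $\P(I_1=1\mid I_0=1)=r$. Fix $r\in(0,1)$ and let $p\to0$. Then $\Psi(q)\le1+r^q/p$, and we take $q=\lceil2\log p/\log r\rceil$ and $\ell=q^2$. After the first run of ones, the number of runs that start within $\ell$ steps is dominated by a binomial variable of mean $O(\ell p)$. Hence
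\[
G_\infty(\lambda)=\frac{(1-r)(e^\lambda-1)}{1-re^\lambda},\qquad\lambda<-\log r .
\]
Theorem \ref{teoP} gives the exact exponent for every positive $x\ne1$, whenever $np\to\infty$.

\item[(d)] \emph{Processes of renewal type.} Let $(I_j)$ be stationary and ergodic. Suppose that, given $I_0=1$, the successive return times $T_1,T_2,\dots$ form a $(\Psi,\rho)$-process with gap $1$. The coefficients of $(I_j)$ itself may be infinite. Corollary \ref{chernoff} gives
\[
\P(N_n>m\mid I_0=1)\le\big[e^{\lambda n}\,\E(e^{-\lambda T_1}\mid I_0=1)^m\big]^{1/K},\qquad\lambda\ge0 .
\]
By Kac's lemma $T_1$ has mean $1/p$. For $m\ge(p+\epsilon)n$ and small $\lambda>0$ the bound is thus exponentially small in $n$, with no further moment assumption.

\item[(e)] \emph{A small $\phi$ coefficient is not enough.} The following chain is modeled on \cite{bk,jo}. Let $X_t=\pm1$ be stationary and symmetric under change of sign, with conditional mean given the past
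\[
m_t=\eta\sum_{j\ge1}\frac{2^{-j/2}}{j}\tanh\frac{X_{t-1}+\dots+X_{t-2^j}}{2^{j/2}},\qquad0<\eta\le\tfrac15 .
\]
Such a process exists because the kernel is continuous. Two pasts that agree in their last $t$ places give means that differ by $O(\eta/(\sqrt{t+1}\log(t+2)))$. This is square summable, so the chain rule for entropy and Pinsker's inequality give $\phi(1)=O(\eta)$.

Suppose that (\ref{nec}) holds for all $n$, and put $d_s=X_s-m_s$. Let $Y$ be the sum over a window of length $L$. A monotone coupling of the two values of $X_s$ gives $\E[d_s\tanh(Y/\sqrt L)]\ge0$. If the window contains $s$, it gives
\[
\E[d_s\tanh(Y/\sqrt L)]\ge cL^{-1/2}\,\E\cosh^{-2}\big((|Y|+2)/\sqrt L\big)\ge c'L^{-1/2},
\]
by (\ref{nec}) and Chebyshev's inequality. Hence $\E d_sX_{s+u}\ge c''/(u\log2u)$ for $u\ge1$. Also $\E d_sX_t\ge0$ for $t\le s$. Therefore $n^{-1}\E[\sum_1^nd_s\sum_1^nX_t]\to\infty$. The $d_s$ are orthogonal, so this contradicts (\ref{nec}) by the Cauchy--Schwarz inequality. Thus (\ref{holder}) fails for every $K$.
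\end{itemize}

\section{Proofs}

Fix $\Psi$ and $\rho$, and put $\delta=\Psi-1$. The case $\delta=0$ is that of independence, so let $\delta>0$. By Lemma \ref{cov} we may assume $\rho\le\delta$. Put $\theta=(1+\rho)/2<1$. The letter $C$ denotes constants that depend only on an upper bound for $\Psi$. They are absolute when $\Psi\le2$.

A sequence is \emph{admissible} if each variable takes finitely many values and the sequence is a $(\Psi,\rho)$-process with gap $1$. Admissibility is preserved by grouping consecutive variables, applying functions to them, inserting constant variables, and concatenating independent admissible sequences. All sequences in Sections 4.1--4.4 are admissible.

\subsection{Cuts}

Let $J$ be a finite interval. Write $\P(w)$ for the probability of a word $w$ indexed by $J$. For $t\in J$ put
\[
\P^t(w)=\P(w_{\le t})\,\P(w_{>t}),
\]
the empty word having probability one. Define the random variable $Z_J$ and the \emph{overlap} $\omega_J$ by
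\[
Z_J=\min_{t\in J}\frac{\P^t(X_J)}{\P(X_J)},\qquad\omega_J=\E Z_J .
\]
The hypothesis and the choice $t=\max J$ give $1/\Psi\le Z_J\le1$. The same choice shows that $\min_t\P^t(w)=0$ when $\P(w)=0$. We measure the fluctuations of $Z_J$ by
\[
a_J=\|(\omega_J-Z_J)_+\|_2,\qquad b_J=\E(\omega_J-Z_J)_+=\E(Z_J-\omega_J)_+ .
\]
Both are at most $\delta$.

Let $W\subset J$ be an interval. For a word $w$ on $J$, let $\tau_W(w)$ be the first $t\in W$ that minimizes $\P^t(w_W)$. It depends only on the restriction $w_W$. Define a measure on the words on $J$ by
\[
Q_W(w)=\P^{\tau_W(w)}(w).
\]
It dominates $Z_J\P$, and its marginal on $W$ is $Z_W\P$. Therefore, for every nonnegative function $Y$ of the word on $J$,
\begin{equation}\label{dom}
\E(Z_JY)\le Q_W(Y),\qquad \E(Z_J\mid\F_W)\le Z_W,\qquad\omega_J\le\omega_W=Q_W(1).
\end{equation}
Let $f$ depend on letters to the left of $W$, and $h$ on letters to its right. Since $\P^t$ is a product,
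\begin{equation}\label{product}
Q_W(fh)=\sum_{t\in W}\E\Big[Z_W\one_{\{\tau_W=t\}}\,\E(f\mid\F_{W\cap(-\infty,t]})\,\E(h\mid\F_{W\cap(t,\infty)})\Big].
\end{equation}

For disjoint intervals $U,V$ and $r\ge2$, let $e_r(U,V)$ be the supremum of $|\Cov(f,h)|$ over $\|f\|_r\le1$ and $\|h\|_\infty\le1$. Here one function is in $\F_U$ and the other in $\F_V$, in either order. Note that $e_r(U,V)\le\rho\le\delta$.

\begin{lema}\label{cut}
Let $U<W<V$ be intervals, where $V$ may be empty. Divide $W$ into $2^k$ intervals $W_i$. Let $Q$ and $\bar\omega$ be the averages of the $Q_{W_i}$ and of the $\omega_{W_i}$. Let $2\le\tilde r<r<\infty$ and $1/s=1/\tilde r-1/r$. For $f,h$ as in the definition of $e_r(U,V)$,
\[
|Q(fh)-\bar\omega\,\E f\,\E h|\le8s\,\theta^{k/s}\,[e_{\tilde r}(U,W)+e_{\tilde r}(W,V)].
\]
\end{lema}

\begin{proof}
Say $f\in\F_U$; the other order is treated in the same way. Let $s'$ be conjugate to $s$. Write
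\[
fh-\E f\,\E h=(f-\E f)h+(\E f)(h-\E h).
\]
By (\ref{product}), the bound $Z_{W_i}\le1$ and Doob's inequality in $L^{s'}$,
\[
|Q_{W_i}((f-\E f)h)|\le\E\max_t|\E(f-\E f\mid\F_{W_i\cap(-\infty,t]})|\le s\,\|\E(f\mid\F_{W_i})-\E f\|_{s'} .
\]
By Lemma \ref{average}, the average over $i$ is at most $2s\theta^{k/s}\|\E(f\mid\F_W)-\E f\|_{s'}$. By duality and Lemma \ref{cov}(c), this last norm is at most $4e_{\tilde r}(U,W)$. The same argument bounds $Q(h-\E h)$, because $\|h\|_r\le1$. Finally $|\E f|\le1$.
\end{proof}

\subsection{Dependence across scales}

A \emph{placement} of $X_1,\dots,X_n$ is a choice of points $x_1\le\dots\le x_n$ in $[0,1)$. For a half-open dyadic interval $D\subset[0,1)$ put $\mathcal G_D=\sigma(X_i:x_i\in D)$.

A \emph{Whitney pair} consists of dyadic intervals $D<D'$ of the same length that are not adjacent, but whose parents are adjacent. An interval belongs to at most three such pairs, and is the left member of at most two. Let
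\[
\varepsilon(D,D')=\sup\{|\Cov(f,h)|:\ f\in\mathcal G_D,\ h\in\mathcal G_{D'},\ \|f\|_8\le1,\ \|h\|_8\le1\}.
\]
The \emph{content} of the placement is $\sum|D|\,\varepsilon(D,D')$, the sum running over all Whitney pairs. Each scale contributes $O(\delta)$. The next result bounds the contribution of all scales together.

\begin{prop}\label{scales}
Every placement has content at most $C\delta/(1-\rho)$.
\end{prop}

\begin{proof}
Fix $N$. Group the variables according to the $2^N$ dyadic cells of length $2^{-N}$, and concatenate independent copies of the result. We obtain an admissible sequence indexed by $\mathbb Z$ whose law has period $2^N$.

Let $\omega(L),a(L),b(L)$ be the averages of $\omega_J,a_J,b_J$ over the positions, modulo the period, of an interval $J$ of length $L$. Let $e_r(L,g)$ be the average over integers $x$ of
\[
e_r\big((x-L,x-g],\,(x+g,x+L]\big).
\]
Sums over $L$ run over $L=1,2,4,\dots,2^N$. The function $\omega$ is nonincreasing, with values in $[1/\Psi,1]$. Hence, for integers $i,j\ge0$,
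\begin{equation}\label{tel}
\sum_{L\ge2^i}[\omega(2^{-i}L)-\omega(2^jL)]\le(i+j)\delta .
\end{equation}
Define $r_j$ by $1/r_j=1/2-2^{-j-2}$, so that $r_0=4$. Put
\[
A=\sum_La(L),\qquad B=\sum_Lb(L),\qquad E_j=\sum_Le_{r_j}(L,4^{-j-2}L).
\]
We bound $E_0$ by $A$, then $A$ by $B$, and then $B$ by a small multiple of $E_0$.

\medskip
{\sl From $E_0$ to $A$.} Let $g$ be an integer such that $5g\le L$ and $2^k$ divides $4g$. Take $J=(x-L,x+L]$ and
\[
U=(x-L,x-4g],\qquad W=(x-2g,x+2g],\qquad V=(x+4g,x+L].
\]
Divide $W$ into $2^k$ equal parts, and use the notation of Lemma \ref{cut}. If $f\ge0$ and $0\le h\le1$, then (\ref{dom}) gives
\[
\omega_J\,\E(fh)\le\E(Z_Jfh)+a_J\|fh\|_2\le Q(fh)+a_J .
\]
By Lemma \ref{cut},
\[
\omega_J\Cov(f,h)\le a_J+\bar\omega-\omega_J+8s\theta^{k/s}[e_{\tilde r}(U,W)+e_{\tilde r}(W,V)].
\]
Replacing $h$ by $1-h$ bounds the absolute value. General $f,h$ are split into positive and negative parts.

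The intervals $U,W$ lie in the two intervals that define $e_{\tilde r}(L,g)$ at the center $x-3g$. The same holds for $W,V$ at the center $x+3g$. Averaging over $x$ and using $\omega_J\ge1/\Psi$, we get
\begin{equation}\label{rec}
e_r(L,4g)\le C[a(2L)+\omega(2^{2-k}g)-\omega(2L)]+Cs\theta^{k/s}e_{\tilde r}(L,g).
\end{equation}
Take $r=r_j$, $\tilde r=r_{j+1}$, $s=2^{j+3}$ and $g=4^{-j-3}L$. Take $k=k_j=\lceil C_04^j/(1-\rho)\rceil$. Since $\theta\le e^{-(1-\rho)/2}$, we can choose $C_0\ge2$ so that $Cs\theta^{k/s}\le1/8$ for all $j$.

Inequality (\ref{rec}) applies when $L\ge2^{k_j+2j+4}$. Each smaller $L$ contributes at most $\delta$ to $E_j$. With (\ref{tel}) this yields
\[
E_j\le C\Big(A+\frac{4^j\delta}{1-\rho}\Big)+\frac18E_{j+1}.
\]
Since $E_j\le(N+1)\delta$ for every $j$, iteration gives
\begin{equation}\label{EA}
E_0\le C\Big(A+\frac{\delta}{1-\rho}\Big).
\end{equation}

\medskip
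{\sl From $A$ to $B$.} Let $J$ be the union of $16$ consecutive intervals $J_i$ of length $L$. Put $u_i=(\omega_J-Z_{J_i})_+$, so that $\E u_i\le b_{J_i}$. Let $\bar u$, $\bar b$ and $y^2$ be the averages over $i$ of $u_i$, $b_{J_i}$ and $\E u_i^2$. By (\ref{dom}),
\[
\E u_i^2=\E[u_i(\omega_J-Z_{J_i})]\le\E[u_i(\omega_J-Z_J)],
\]
so $y^2\le\|\bar u\|_2\,a_J$. For $i\ne j$ we have $\E u_iu_j\le\Psi\,\E u_i\,\E u_j$, and thus
\[
\|\bar u\|_2^2\le y^2/16+\Psi\bar b^2 .
\]
If $y>3\sqrt\Psi\,\bar b$, then $\|\bar u\|_2\le y/2$ and so $y\le a_J/2$. In all cases $y\le a_J/2+C\bar b$. Moreover $a_{J_i}\le\|u_i\|_2+\omega_{J_i}-\omega_J$. Averaging over $i$ and over positions,
\[
a(L)\le\tfrac12a(16L)+Cb(L)+\omega(L)-\omega(16L).
\]
We sum over $L$, using (\ref{tel}) and $\sum_La(16L)\le A+4\delta$. The result is
\begin{equation}\label{AB}
A\le C(B+\delta).
\end{equation}

\medskip
{\sl From $B$ to $E_0$.} Let $k\ge1$ and $L\ge2^k$. Take
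\[
J=(x-2L,x+2L],\qquad U=(x-2L,x-L],\qquad W=(x+L,x+2L],
\]
and divide $W$ into $2^k$ equal parts. Let $f=\one_{\{Z_U>\omega_U\}}$. The variable $Z_U-\E(Z_J\mid\F_U)$ is nonnegative and has mean $\omega_U-\omega_J$. So, by (\ref{dom}),
\[
b_U=\E(fZ_U)-\omega_U\E f\le Q(f)-\omega_U\E f+\omega_U-\omega_J .
\]
Apply Lemma \ref{cut} with $V$ empty, $h=1$, $r=8$ and $\tilde r=4$. It gives
\[
b_U\le(\bar\omega-\omega_J)+(\omega_U-\omega_J)+64\,\theta^{k/8}e_4(U,W).
\]
Hence $b(L)\le2[\omega(2^{-k}L)-\omega(4L)]+64\,\theta^{k/8}e_4(2L,L)$. Now $e_4(2L,L)\le e_4(2L,2L/16)$, and $b(L)\le\delta$ for the $k$ smaller values of $L$. Therefore
\begin{equation}\label{BE}
B\le Ck\delta+64\,\theta^{k/8}E_0 .
\end{equation}

\medskip
{\sl Conclusion.} By (\ref{EA}), (\ref{AB}) and (\ref{BE}),
\[
E_0\le C\delta\Big(k+\frac1{1-\rho}\Big)+C\theta^{k/8}E_0 .
\]
Choose $k$ of order $1/(1-\rho)$ so that $C\theta^{k/8}\le1/2$. Then $E_0\le C\delta/(1-\rho)$, uniformly in $N$.

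Consider a Whitney pair in which $D$ consists of the cells $(z-2^i,z]$, with $2\le i\le N-2$. Put $L=2^{i+2}$ and $g=L/16$. For each of the $2^{i-1}$ integers $x\in(z+g,z+3g]$, the cells of $D$ lie in $(x-L,x-g]$ and those of $D'$ lie in $(x+g,x+L]$. A given $x$ serves at most two pairs of this size. By Lemma \ref{cov}(c), these pairs contribute at most $16\,e_4(L,L/16)$ to the content. The pairs with $|D|\ge2^{2-N}$ thus contribute at most $16E_0$. Let $N\to\infty$.
\end{proof}

\subsection{The variance}

For a finite admissible sequence $\mathbf X$, let $\Lambda(\mathbf X)$ be the least number $\Lambda\ge1$ such that
\[
\Var\sum_if_i(X_i)\le\Lambda\sum_i\Var f_i(X_i)\qquad\text{for all }f_i .
\]

\begin{lema}\label{whitney}
Divide $\mathbf X$ into consecutive blocks $\mathbf X_1,\dots,\mathbf X_m$, and let $\Lambda'$ be the constant of the grouped sequence. Let $\eta_j$ be a centered function of $\mathbf X_j$, with $\sum_j\E\eta_j^2=1$. Let $H_1<\dots<H_m$ be a partition of $[0,1)$ into dyadic intervals with $\E\eta_j^2\le8|H_j|$; one exists by Lemma \ref{code}. Consider a placement that puts each $\mathbf X_j$ in $H_j$. Let $\mathcal E$ be the part of its content that comes from pairs not contained in a single $H_j$. Then, for all $T\ge1$,
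\[
\Var\sum_j\eta_j\le1+C(\delta+1/T)\sqrt{\Lambda'}+C(\Lambda'+T^2)\,\mathcal E .
\]
\end{lema}

\begin{proof}
Put $S_D=\sum_{H_j\subset D}\eta_j$, so that $\Var S_D\le8\Lambda'|D|$. Given $i<j$, replace the shorter of $H_i,H_j$ by its ancestor with the length of the longer one. Call $(i,j)$ \emph{near} if the two resulting intervals are adjacent. A near couple is covered by no Whitney pair. For every other couple there is exactly one Whitney pair with $H_i\subset D$ and $H_j\subset D'$. Thus
\[
\Var\sum_j\eta_j=1+2\sum_{\text{near}}\Cov(\eta_i,\eta_j)+2\sum_{(D,D')}\Cov(S_D,S_{D'}).
\]
Assign each near couple to its longer interval, and to the left one in case of a tie. The couples assigned to $H_j$ add up to at most two terms $\Cov(\eta_j,S_D)$, where $D$ is a neighbor of $H_j$ of the same length. Each term is at most $8\delta\sqrt{\Lambda'}|H_j|$. So the near couples contribute at most $C\delta\sqrt{\Lambda'}$.

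Write $S_D=S'_D+S''_D$, where $S'_D=\sum_{H_j\subset D}\eta_j\one_{\{|\eta_j|\le T\sqrt{|D|}\}}$. Sums of consecutive terms of $S'_D$ have variance at most $8\Lambda'|D|$. Lemma \ref{maximal} therefore gives
\[
|\Cov(S'_D,S'_{D'})|\le C(\Lambda'+T^2)\,|D|\,\varepsilon(D,D').
\]
The left side vanishes for pairs contained in a single $H_j$. These terms thus add up to at most $C(\Lambda'+T^2)\mathcal E$.

What remains is $\Cov(S''_D,S_{D'})+\Cov(S'_D,S''_{D'})$. By Lemma \ref{cov}(a) it is at most $C\sqrt{\Lambda'|D|}\,(\|S''_D\|_1+\|S''_{D'}\|_1)$. Summing a geometric series,
\[
\sum_D\sqrt{|D|}\,\|S''_D\|_1\le\sum_j\E\Big[|\eta_j|\sum_{D\supset H_j}\sqrt{|D|}\,\one_{\{T\sqrt{|D|}<|\eta_j|\}}\Big]\le\frac4T .\qedhere
\]
\end{proof}

\begin{prop}\label{variance}
Every finite admissible sequence has $\Lambda(\mathbf X)\le e^{C/(1-\rho)}$. If $\delta\le1/2$, then $\Lambda(\mathbf X)\le1+C\delta^{1/3}$.
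\end{prop}

\begin{proof}
In Lemma \ref{whitney}, suppose that $\Lambda'>1$. Choose $\eta_j$ that attain $\Lambda'$, which is possible in finite dimension, and take $T=1$. Then $\Lambda'\le C\sqrt{\Lambda'}+C\Lambda'\mathcal E$. So there are $\Lambda_0>1$ and $c_0>0$, depending only on an upper bound for $\Psi$, such that for this choice
\begin{equation}\label{gain}
\Lambda'\ge\Lambda_0\quad\Longrightarrow\quad\mathcal E\ge c_0 .
\end{equation}

We claim that if $\Lambda(\mathbf X)\ge(4\Lambda_0)^k$, then $\mathbf X$ has a placement with content at least $kc_0$. This is trivial for $k=0$. Assume it for $k$, put $y=(4\Lambda_0)^k$, and let $\Lambda(\mathbf X)\ge4\Lambda_0y$.

A single variable has constant $1$. The constant of the union of two consecutive blocks lies between the larger of their constants and twice that number. Starting from the left, cut off shortest blocks with constant at least $y$, and attach any remainder to the last one. This divides $\mathbf X$ into blocks with $y\le\Lambda(\mathbf X_j)\le4y$. Since $\Lambda(\mathbf X)\le4y\Lambda'$, we have $\Lambda'\ge\Lambda_0$.

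Choose extremal $\eta_j$ and the corresponding $H_j$. In $H_j$, put a rescaled placement of $\mathbf X_j$ with content at least $kc_0$. The Whitney pairs inside $H_j$ contribute at least $|H_j|kc_0$. By (\ref{gain}), the pairs inside no $H_j$ contribute at least $c_0$. The total is at least $(k+1)c_0$, which proves the claim.

The claim and Proposition \ref{scales} give the first bound. If $\delta\le1/2$, then $\rho\le1/2$, so $\Lambda(\mathbf X)\le C$ and every content is at most $C\delta$. The second bound follows from Lemma \ref{whitney}, with single variables as blocks and $T=\delta^{-1/3}$.
\end{proof}

\subsection{Moment generating function}

Let $\Lambda$ be the supremum of $\Lambda(\mathbf X)$ over finite admissible sequences. Put $\chi(x)=\min(x^2,|x|)$. In this section $F_i$ is a nonnegative function of $X_i$, and
\[
w_i=\E\chi(F_i-1),\qquad w=\sum_iw_i .
\]
The weight of an interval is the sum of its $w_i$.

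We use the following splitting twice. Given $w_0>0$, cut off from the left longest intervals of weight at most $w_0$, or a single index when there is no such interval. Two consecutive pieces weigh more than $w_0$, so there are at most $2w/w_0$ cuts. Each cut costs a factor $\Psi\le e^\delta$. Hence
\begin{equation}\label{split}
\E\prod_iF_i\le e^{2\delta w/w_0}\prod_{\text{pieces }J}\E\prod_{i\in J}F_i .
\end{equation}

\begin{lema}\label{rough}
$\displaystyle\E\prod_iF_i\le\exp\Big(\sum_i\E(F_i-1)+C\Lambda w\Big)$.
\end{lema}

\begin{proof}
Replacing $F_i$ by $\max(F_i,1/2)$ increases its mean by at most $2w_i$ and does not increase $w_i$. So assume $F_i\ge1/2$. Put $\xi_i=\log F_i-\E\log F_i$. Since $\E\log F_i\le\E(F_i-1)$, it suffices to prove $\E e^{\sum\xi_i}\le e^{C\Lambda w}$.

We have $\log^2F_i\le C\chi(F_i-1)$ and $e^{\xi_i}\le2F_i$. In particular $\xi_i>1$ implies $F_i>e/2$. Therefore
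\[
\E\xi_i^2+\E(e^{\xi_i};\xi_i>1)\le Cw_i .
\]
The function $1+x+x^2$ is positive, and dominates $e^x$ for $x\le1$. Hence $\E e^{\xi_i}\le1+Cw_i$.

Consider an interval of weight $u$. Let $Y$ be the maximum of $\E e^S$ over the sums $S$ of the $\xi_i$ on its subintervals, including the empty one. For a maximizing subinterval, let $\sigma$ be the first time at which the partial sum exceeds $1$. Cutting after $\sigma$ gives
\[
Y\le1+\E S^2+\Psi Y\,\E(e^{S_\sigma};\sigma<\infty).
\]
By Lemma \ref{maximal},
\[
\E(e^{S_\sigma};\sigma<\infty)\le e^2\,\P(\sigma<\infty)+e\sum_i\E(e^{\xi_i};\xi_i>1)\le C\Lambda u .
\]
So $Y\le1+C_1\Lambda u(1+Y)$. For $u\le w_0=1/(2C_1\Lambda)$ it follows that $Y\le1+4C_1\Lambda u$. Now apply (\ref{split}) to the factors $e^{\xi_i}$, keeping the weights $w_i$.
\end{proof}

\begin{lema}\label{fine}
If $\delta\le1/2$ and $\E F_i=1$ for all $i$, then $\E\prod_iF_i\le\exp(C\delta^{1/3}w)$.
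\end{lema}

\begin{proof}
Here $\Lambda\le C$. Put $g_i=F_i-1$. On an interval of weight $u\in(0,1]$, consider the polynomial $\Phi(z)=\E\prod_i(1+zg_i)$. For complex $\zeta$,
\[
|1+\zeta|\le1+\mathrm{Re}\,\zeta+2\chi(|\zeta|),\qquad\chi(|1+\zeta|-1)\le\chi(|\zeta|).
\]
Lemma \ref{rough}, applied to the factors $|1+zg_i|$, thus gives $|\Phi(z)|\le e^{C|z|^2u}$ for $|z|\ge1$. Cauchy's estimate on the circle $|z|=2/\sqrt u$ bounds the $j$-th coefficient of $\Phi$ by $C(\sqrt u/2)^j$. The linear coefficient vanishes, so
\[
\Phi(1)\le1+\sum_{i<j}\Cov(g_i,g_j)+Cu^{3/2}.
\]
Write $g_i=g'_i+g''_i$ with $g'_i=g_i\one_{\{|g_i|\le1\}}$. Then $\sum\E g_i'^2+\sum\E|g''_i|=u$. By Proposition \ref{variance},
\[
\sum_{i<j}\Cov(g'_i,g'_j)\le C\delta^{1/3}u .
\]
By Lemma \ref{cov}(a), the covariance of $g''_i$ with $\sum_{j>i}g'_j$, or with $\sum_{j<i}g'_j$, is at most $C\sqrt u\,\E|g''_i|$. The covariances among the $g''_i$ add up to at most $Cu^2$. Altogether
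\[
\Phi(1)\le1+C\delta^{1/3}u+Cu^{3/2}.
\]
Apply (\ref{split}) with $w_0=\delta^{2/3}$. Single indices and pieces of weight zero contribute the factor $1$.
\end{proof}

\subsection{Large deviations}

\begin{proof}[Proof of Theorem \ref{teoH}]
By monotone convergence we may assume that each $F_i$ takes finitely many values. We may also assume that none vanishes almost surely. Listed from left to right, the $F_i$ then form an admissible sequence.

Let $K\ge2$. Normalize so that $Y_i=F_i^K$ has mean $1$, and put
\[
h_i=\E(\sqrt{Y_i}-1)^2=2-2\E\sqrt{Y_i}.
\]
By concavity, $F_i\le\tilde F_i:=1+\frac2K(\sqrt{Y_i}-1)$. We have $\E(\tilde F_i-1)=-h_i/K$ and $\E\chi(\tilde F_i-1)\le4h_i/K^2$. By Lemma \ref{rough},
\[
\E\prod_iF_i\le\exp\Big[\Big(\frac{4C\Lambda}{K^2}-\frac1K\Big)\sum_ih_i\Big]\le1\qquad\text{if }K\ge4C\Lambda .
\]
By Proposition \ref{variance}, the inequality holds with $K=e^{C/(1-\rho)}$. For $\Psi<2$, take $\rho=\delta$. This gives (\ref{K}) whenever $\delta$ is bounded away from $0$.

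For small $\delta$, normalize instead so that $\E F_i=1$, and let $1<K\le2$. The function $x^K$ is convex, with second derivative at least $(K-1)/2$ on $(0,2]$. Hence
\[
x^K\ge1+K(x-1)+\tfrac14(K-1)\chi(x-1),\qquad x\ge0 .
\]
Since $w_i\le\E|F_i-1|\le2$, it follows that $\log\|F_i\|_K\ge(K-1)w_i/16$. By Lemma \ref{fine}, the inequality holds with $K=1+16C\delta^{1/3}$ as soon as this number is at most $2$. This completes the proof of (\ref{K}). The lower bound on $K$ was shown in Example (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{chernoff}]
Let $S$ be the sum. Apply H\"older's inequality to the $q$ residue classes, and Theorem \ref{teoH} within each class. This gives $\E e^{\lambda S/(qK)}\le\prod_i(\E e^{\lambda f_i(X_i)})^{1/(qK)}$. Conclude by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoB}]
We start from the identity behind the recursion of \cite{abadi}:
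\begin{equation}\label{ident}
e^{\lambda N_L}-1=(e^\lambda-1)\sum_{i=0}^{L-1}I_i\,e^{\lambda N_{i+1}^{L-1}} .
\end{equation}
For either sign of $\lambda$, the function $x\mapsto(e^\lambda-1)e^{\lambda x}$ is nondecreasing. Therefore $\log\E e^{\lambda N_L}\le LpG(\lambda)$ for $L\le\ell+1$.

Put $d=\ell+q$. For $0\le s<d$, let $T_s$ be the set of $j\in[0,n)$ such that $j-s$ is congruent to one of $0,\dots,\ell$ modulo $d$. Let $N^{(s)}=\sum_{j\in T_s}I_j$. Each $j$ lies in $\ell+1$ of these sets. Each $T_s$ consists of intervals of length at most $\ell+1$ at mutual distance at least $q$. By H\"older's inequality and Theorem \ref{teoH},
\[
\log\E e^{\lambda N_n}\le\frac1d\sum_s\log\E e^{\lambda dN^{(s)}/(\ell+1)}\le\frac1{dK}\sum_s|T_s|\,p\,G(\kappa\lambda)=\frac{np}{\kappa}G(\kappa\lambda).
\]

Next, $G(\lambda)=\lambda+\sum_{j\ge2}\gamma_j\lambda^j$ with $\gamma_j=\E((R+1)^j-R^j\mid I_0=1)/j!\ge0$. In particular $\gamma_2=v/2$, so $\beta\ge1/\lambda_0$. For $j\ge3$,
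\[
\gamma_j\le(G(\lambda_0)-\lambda_0)\lambda_0^{-j}\le\tfrac12v\beta^{j-2}.
\]
Thus $G(\lambda)\le\lambda+v\lambda^2/(2(1-\beta\lambda))$ on $[0,1/\beta)$. The upper tail follows from (\ref{mgf}) and Markov's inequality, with $\kappa\lambda=\epsilon/(pv+\beta\epsilon)$.

For $\lambda>0$ we have
\[
e^{-\lambda R}-e^{-\lambda(R+1)}=\int_R^{R+1}\lambda e^{-\lambda x}\,dx\ge\lambda-\tfrac12\lambda^2(2R+1).
\]
So $G(-\lambda)\le-\lambda+v\lambda^2/2$. The lower tail follows from (\ref{mgf}) with $\kappa\lambda=-\epsilon/(pv)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoP}]
Write $\Psi=\Psi(q)$, which is eventually below $2$. By (\ref{K}) we have $\kappa\to1$. The convex functions $M$ converge locally uniformly on $(-\infty,\lambda_*)$. So (\ref{mgf}) shows that the upper limit of $(np)^{-1}\log\E e^{\lambda N_n}$ is at most $G_\infty(\lambda)$. We now bound the lower limit.

\medskip
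{\sl Positive $\lambda$.} Fix $t>0$, and let $L=\lceil t/p\rceil$ and $V=e^{\lambda N_L}$. By (\ref{ident}),
\[
\E V\ge1+(L-\ell)pG(\lambda)\to1+tG_\infty(\lambda).
\]
By (\ref{mgf}) at a slightly larger $\lambda$, the variables $V$ are uniformly integrable. Choose $y\to\infty$ with $(\Psi-1)y\to0$. Let $U\ge0$ depend on the indicators up to time $-q$. Lemma \ref{cov}(a), applied to $U$ and $y-\min(V,y)$, gives
\[
\E(UV)\ge\E U\,[\E\min(V,y)-(\Psi-1)y]\ge\E U\,[1+tG_\infty(\lambda)-o(1)].
\]
The sample contains $(1+o(1))np/t$ blocks of length $L$ at mutual distance at least $q$. We discard the other indicators and iterate. The lower limit is then at least $t^{-1}\log(1+tG_\infty(\lambda))$. Let $t\to0$.

\medskip
{\sl Negative $\lambda$.} Put $d=\ell+q$ and $x_j=\E e^{\lambda N_j}$, with $x_j=1$ for $j\le0$. By stationarity,
\[
x_j-x_{j+1}=(1-e^\lambda)\,\E(I_0e^{\lambda N_1^j}).
\]
For $j<d$ this is at most $p$. For $j\ge d$, discard the indicators strictly between $\ell$ and $d$ to obtain
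\[
x_j-x_{j+1}\le\Psi p\,|G(\lambda)|\,x_{j-d}.
\]
In both cases $x_j-x_{j+1}\le2p\,x_{j-d}$. Since $dp\to0$, eventually $(1-4p)^d\ge1/2$. Induction on $j$ then gives $x_{j+1}\ge(1-4p)x_j$. Hence $x_{j-d}\le(1+o(1))x_j$, uniformly in $j$. It follows that $x_d\to1$ and that
\[
x_{j+1}/x_j\ge1-(1+o(1))\,p\,|G_\infty(\lambda)|\qquad(j\ge d).
\]
This gives the lower limit.

\medskip
{\sl The tails.} The function $M_\infty$ is the moment generating function of the limit law of $R$, so $G_\infty$ is analytic. It is convex, being a limit of convex functions. It is bounded on the negative axis, and $G'_\infty(0)=1$. Thus $G'_\infty$ increases strictly from $0$ to $G'_\infty(\lambda_*-)$.

The upper bounds on the tails follow from Markov's inequality. Under the law tilted by $e^{\lambda N_n}$, the ratio $N_n/(np)$ converges in probability to $G'_\infty(\lambda)$. Tilt so that this value lies strictly inside the tail under consideration, and then let it tend to $x$. This gives the lower bounds, as in the G\"artner--Ellis theorem \cite[Section 2.3]{dz}.
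\end{proof}

\section{Appendix}

\subsection{Covariances}

\begin{lema}\label{cov}
\begin{itemize}
\item[(a)] Let $\Psi(q)\le\Psi$, and let $f\in\F_{(-\infty,t]}$ and $h\in\F_{[t+q,\infty)}$ be integrable. Then $|\Cov(f,h)|\le\Psi\|f\|_1\|h\|_1$. If $f,h\ge0$, then $\E(fh)\le\Psi\,\E f\,\E h$.
\item[(b)] $\rho(q)\le\Psi(q)-1$.
\item[(c)] If $f\in\F_U$, $h\in\F_V$ and $1/r+1/s=1/\tilde r\le1/2$, then
\[
|\Cov(f,h)|\le4\,e_{\tilde r}(U,V)\,\|f\|_r\|h\|_s .
\]
\end{itemize}
\end{lema}

\begin{proof}
It suffices to treat simple functions. The law of $(f,h)$ has a density $u\in[0,\Psi]$ with respect to the product $\nu$ of its marginals. This gives (a).

The marginals of the nonnegative measure $(\Psi-u)\nu$ are $\Psi-1$ times those of $\nu$. For centered $f,h$ we have $\E(fh)=-\int fh\,(\Psi-u)\,d\nu$. So (b) follows from the Cauchy--Schwarz inequality.

Part (c) is the Riesz--Thorin theorem, between the exponents $(\tilde r,\infty)$ and $(\infty,\tilde r)$. The factor $4$ covers the passage to complex functions.
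\end{proof}

\begin{lema}\label{average}
For an admissible sequence, disjoint intervals $W_1,\dots,W_{2^k}$, and $s\ge2$ with conjugate exponent $s'$,
\[
2^{-k}\sum_i\|\E(Y\mid\F_{W_i})-\E Y\|_{s'}\le2\,\theta^{k/s}\|Y\|_{s'} .
\]
\end{lema}

\begin{proof}
Put $f_i=\E(Y\mid\F_{W_i})-\E Y$. Halving $k$ times gives $\|\sum f_i\|_2^2\le(1+\rho)^k\sum\|f_i\|_2^2$. Since $\sum\|f_i\|_2^2=\E(Y\sum f_i)$, we obtain $2^{-k}\sum\|f_i\|_2^2\le\theta^k\|Y\|_2^2$. With the uniform law on the index $i$, the map $Y\mapsto(f_i)$ thus has norm at most $\theta^{k/2}$ in $L^2$. Its norm in $L^1$ is at most $2$. Apply the Riesz--Thorin theorem and then Jensen's inequality.
\end{proof}

\subsection{Maximal inequalities}

The next lemma is the classical argument of Ottaviani and Hoffmann-J\o rgensen. See \cite{peligrad} for its use under mixing.

\begin{lema}\label{maximal}
Let $\xi_1,\dots,\xi_n$ be centered and admissible. Suppose that all sums of consecutive terms have variance at most $s^2$. Let $S^*=\max_j|\xi_1+\dots+\xi_j|$. Then $\P(S^*>x)\le8\Psi s^2/x^2$. If moreover $|\xi_i|\le m$, then $\|S^*\|_8\le C(s+m)$.
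\end{lema}

\begin{proof}
Cut after the first partial sum whose modulus exceeds $x$. Chebyshev's inequality gives
\[
\P(S^*>x)\le4s^2x^{-2}\,[1+\Psi\,\P(S^*>x)].
\]
This implies the first bound when $8\Psi s^2\le x^2$, and that bound is trivial otherwise. For bounded terms, the same cut gives
\[
\P(S^*>x+m+y)\le\Psi\,\P(S^*>x)\cdot8\Psi s^2/y^2 .
\]
With $y=4\Psi s$, the tail is halved at each step of size $m+4\Psi s$.
\end{proof}

\subsection{Dyadic partitions}

The last lemma is the alphabetic code of Gilbert and Moore \cite{gm}.

\begin{lema}\label{code}
If $v_1,\dots,v_m\ge0$ have sum $1$, there is a partition $H_1<\dots<H_m$ of $[0,1)$ into dyadic intervals with $|H_j|\ge v_j/8$.
\end{lema}

\begin{proof}
Divide $[0,1)$ into consecutive intervals of lengths $(v_j+1/m)/2$. Each contains a dyadic interval of at least a quarter of its length. These dyadic intervals are the leaves of a finite binary tree. Contract the vertices that have only one child. The order of the leaves is preserved, their depths do not increase, and they now correspond to a partition.
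\end{proof}

\begin{thebibliography}{99}

\bibitem{abadi} Abadi, M. \textit{Large deviation inequalities for sums of positive correlated variables with clustering.} arXiv preprint, December 2025.

\bibitem{bernstein} Bernstein, S. \textit{On a modification of Chebyshev's inequality and of the error formula of Laplace.} Ann. Sci. Inst. Sav. Ukraine, Sect. Math. \textbf{1} (1924), 38--49.

\bibitem{bradley83} Bradley, R. C. \textit{On the $\psi$-mixing condition for stationary random sequences.} Trans. Amer. Math. Soc. \textbf{276} (1983), 55--66.

\bibitem{bradley} Bradley, R. C. \textit{Basic properties of strong mixing conditions. A survey and some open questions.} Probab. Surveys \textbf{2} (2005), 107--144.

\bibitem{bk} Bramson, M. and Kalikow, S. \textit{Nonuniqueness in $g$-functions.} Israel J. Math. \textbf{84} (1993), 153--160.

\bibitem{bryc} Bryc, W. \textit{On large deviations for uniformly strong mixing sequences.} Stochastic Process. Appl. \textbf{41} (1992), 191--202.

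\bibitem{cc} Carlen, E. A. and Cordero-Erausquin, D. \textit{Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities.} Geom. Funct. Anal. \textbf{19} (2009), 373--405.

\bibitem{ck} Chiyonobu, T. and Kusuoka, S. \textit{The large deviation principle for hypermixing processes.} Probab. Theory Related Fields \textbf{78} (1988), 627--649.

\bibitem{dz} Dembo, A. and Zeitouni, O. \textit{Large Deviations Techniques and Applications.} 2nd ed., Springer, New York, 1998.

\bibitem{finner} Finner, H. \textit{A generalization of H\"older's inequality and some probability inequalities.} Ann. Probab. \textbf{20} (1992), 1893--1901.

\bibitem{ghv} Gallo, S., Haydn, N. and Vaienti, S. \textit{Number of visits in arbitrary sets for $\phi$-mixing dynamics.} arXiv:2107.13453.

\bibitem{gm} Gilbert, E. N. and Moore, E. F. \textit{Variable-length binary encodings.} Bell System Tech. J. \textbf{38} (1959), 933--967.

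\bibitem{hv} Haydn, N. and Vaienti, S. \textit{The compound Poisson distribution and return times in dynamical systems.} arXiv:0804.1032.

\bibitem{ibragimov} Ibragimov, I. A. \textit{A note on the central limit theorem for dependent random variables.} Theory Probab. Appl. \textbf{20} (1975), 135--141.

\bibitem{janson} Janson, S. \textit{Large deviations for sums of partly dependent random variables.} Random Structures Algorithms \textbf{24} (2004), 234--248.

\bibitem{jo} Johansson, A. and \"Oberg, A. \textit{Square summability of variations of $g$-functions and uniqueness of $g$-measures.} Math. Res. Lett. \textbf{10} (2003), 587--601.

\bibitem{lm} Lewis, J. L. and Murray, M. A. M. \textit{The method of layer potentials for the heat equation in time-varying domains.} Mem. Amer. Math. Soc. \textbf{114} (1995), no. 545.

\bibitem{lezaud} Lezaud, P. \textit{Chernoff-type bound for finite Markov chains.} Ann. Appl. Probab. \textbf{8} (1998), 849--867.

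\bibitem{mpr} Merlev\`ede, F., Peligrad, M. and Rio, E. \textit{Bernstein inequality and moderate deviations under strong mixing conditions.} IMS Collections \textbf{5} (2009), 273--292.

\bibitem{paulin} Paulin, D. \textit{Concentration inequalities for Markov chains by Marton couplings and spectral methods.} Electron. J. Probab. \textbf{20} (2015), 1--32.

\bibitem{peligrad} Peligrad, M. \textit{An invariance principle for $\phi$-mixing sequences.} Ann. Probab. \textbf{13} (1985), 1304--1313.

\bibitem{samson} Samson, P.-M. \textit{Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes.} Ann. Probab. \textbf{28} (2000), 416--461.

\bibitem{schonmann} Schonmann, R. H. \textit{Exponential convergence under mixing.} Probab. Theory Related Fields \textbf{81} (1989), 235--238.

\end{thebibliography}
\end{document}
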